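# MINIMAX LAGUERRE AND HERMITE ESTIMATION UNDER MULTIPLICATIVE CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $Y_i=X_iU_i$, $i=1,\dots,n$, where the $U_i$ are uniform on $[0,1]$ and independent of the *i.i.d.* variables $X_i$. The density $f$ of $X_1$ is only assumed square integrable, on $\mathbb R^+$ (Laguerre case) or on $\mathbb R$ (Hermite case). For fixed $\delta\in(0,1/2]$, we build a data-driven estimator that satisfies an oracle inequality over all dimensions, with leading constant $1+4\delta$ and remainder $C(f,\delta)/n$. We then determine, up to constants, the minimax $\mathbb L^2$-risk on Sobolev-Laguerre and Sobolev-Hermite balls of every regularity $s>0$, and show that this estimator attains it. The usual rate $n^{-2s/(2s+3)}$ is minimax on the whole ball if and only if $s>2$ (Laguerre) or $s>5/2$ (Hermite). For $s<1$ (Laguerre) or $s<1/2$ (Hermite), the standard projection estimator loses a power of $n$ for every deterministic choice of its dimension. A Grenander step removes this loss.

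**Keywords.** Adaptive estimation. Grenander estimator. Minimax rate. Model selection. Multiplicative censoring. Projection estimator.

**MSC2010.** 62G05 - 62G07 - 62C20

## 1. Introduction

This paper determines how well a density can be recovered from multiplicatively censored data when its regularity is measured on the Laguerre or the Hermite basis. The observations are

$$Y_i=X_iU_i,\qquad i=1,\dots,n,\tag{1}$$

where the $X_i$ are *i.i.d.* with unknown density $f$, the $U_i$ are *i.i.d.* uniform on $[0,1]$, and the two sequences are independent.

Model (1) was studied by maximum likelihood in Vardi (1989) and by kernel methods in Asgharian *et al.* (2012). Belomestny *et al.* (2016) introduced Laguerre projection estimators and discussed lower bounds up to logarithmic factors; see also their correction (2017). Mellin transform methods give minimax results for other losses and classes. Belomestny and Goldenshluger (2020) treat the pointwise risk, and Brenner Miguel *et al.* (2021) a weighted $\mathbb L^2$-risk on Mellin-Sobolev balls. The latter authors note that their method does not cover the unweighted risk when $U_1$ is uniform.

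The closest work is Comte and Genon-Catalot (2018), hereafter CGC. Let $f_m$ be the projection of $f$ on the first $m$ basis functions, and $V_m/n$ the variance term of its empirical estimator $\hat f_m$. Theorem 4.1 of CGC selects a dimension $\hat m$ such that

$$\mathbb E\|\hat f_{\hat m}-f\|^2\le 4\inf_{m\le n^{\gamma}}\Big(\|f-f_m\|^2+\kappa\frac{V_m}{n}\Big)+C'\frac{\log n}{n}.\tag{2}$$

Here $\kappa$ is a large enough constant, and $\gamma=1/3$ (Laguerre) or $6/17$ (Hermite). The theorem requires a moment condition and a lower bound for $f$ on some interval. It yields the rate $n^{-2s/(2s+3)}$ in two situations:

- in the Laguerre case, for $s>3/2$, if $\mathbb E(X_1+X_1^{-1/2})<\infty$;
- in the Hermite case, for $s>4/3$, if $\mathbb E|X_1|^{8/3}<\infty$.

We improve this theorem in two steps. First, for every square integrable density and fixed $\delta\in(0,1/2]$, our estimator $\tilde f$ satisfies

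$$\mathbb E\|\tilde f-f\|^2\le(1+4\delta)\inf_{m\ge1}\Big(\|f-f_m\|^2+\min\Big\{\frac{V_m}{n},\,C_0m\epsilon_n\Big\}\Big)+\frac{C(f,\delta)}{n},\tag{3}$$

where $C_0$ is numerical and $\epsilon_n=n^{-2/3}$ (Laguerre) or $n^{-1/2}$ (Hermite). Compared with (2), the extra assumptions, the bound on $m$, the factor $\kappa$ and the logarithm are gone, and the variance term has a second branch.

Second, we prove that $\tilde f$ is rate minimax on every Sobolev-Laguerre or Sobolev-Hermite ball with $s>0$. The rate has four regimes. In the roughest one, the second branch of (3) gains a power of $n$ over the first. To our knowledge, these minimax rates were not known.

The second branch uses the monotonicity of the density of $Y_1$ on each half-line, through the estimator of Grenander (1956). Smoothing this estimator is an established idea (van der Vaart and van der Laan (2003), Durot and Lopuhaä (2014)). So are the analysis of isotonic estimators through their min-max formula (*e.g.* Zhang (2002)) and hold-out selection (*e.g.* Massart (2007)). That tails can change minimax rates is known in other density problems; see Juditsky and Lambert-Lacroix (2004) and Goldenshluger and Lepski (2014).

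Section 2 fixes the notation. Section 3 gives the estimators and the oracle inequality, and Section 4 the minimax rates. Section 5 contains some remarks and Section 6 the proofs. The classical results that we use are stated in the Appendix.

## 2. About the bases and the regularity classes

### 2.1. The two bases

In the Laguerre case, $I=\mathbb R^+$ and $\psi_j(x)=\varphi_j(x)=\sqrt2L_j(2x)e^{-x}$, where $L_j$ is the Laguerre polynomial of degree $j$. In the Hermite case, $I=\mathbb R$ and $\psi_j(x)=h_j(x)=(2^jj!\sqrt\pi)^{-1/2}H_j(x)e^{-x^2/2}$, where $H_j$ is the Hermite polynomial. In both cases $(\psi_j)_{j\ge0}$ is an orthonormal basis of $\mathbb L^2(I)$ and $|\psi_j|\le\sqrt2$.

We write $a_j(u)=\langle u,\psi_j\rangle$ and $S_m=\mathrm{span}(\psi_0,\dots,\psi_{m-1})$. The unit ball of $S_m$ is $B_m$, the orthogonal projector on $S_m$ is $\Pi_m$, and $f_m=\Pi_mf$. The following parameters let us treat the two cases together:

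$$(\alpha,\beta,\epsilon_n)=\big(\tfrac12,\,1,\,n^{-2/3}\big)\ \text{ (Laguerre)},\qquad(\alpha,\beta,\epsilon_n)=\big(2,\,\tfrac12,\,n^{-1/2}\big)\ \text{ (Hermite)}.$$

Note that $\beta(\alpha+1)=3/2$. Throughout, $f$ is a probability density belonging to $\mathbb L^2(I)$.

### 2.2. Sobolev-Laguerre and Sobolev-Hermite balls

For $s,D>0$, let

$$\mathcal F(s,D)=\Big\{f\in\mathbb L^2(I)\text{ a probability density}:\ |f|_s^2:=\sum_{j\ge0}j^sa_j^2(f)\le D\Big\}.$$

These are the densities in the balls $W^s_L(D)$ and $W^s_H(D)$ of CGC. They satisfy $\|f-f_m\|^2\le Dm^{-s}$. We denote by $f_\circ$ the standard exponential density (Laguerre) or the standard Gaussian density (Hermite). It is proportional to $\psi_0$, so $|f_\circ|_s=0$.

## 3. Estimators of $f$ and oracle inequality

### 3.1. Preliminary properties and order of the variance

For $y>0$, the density of $Y_1$ is $g(y)=\int_y^\infty f(x)x^{-1}dx$, with a symmetric formula for $y<0$. It is nonincreasing in $|y|$ on each half-line, and $|y|g(y)\le1$.

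For a bounded Lipschitz function $t$, set $\phi_t(y)=t(y)+yt'(y)$. Then $x^{-1}\int_0^x\phi_t=t(x)$, and $\phi_t^2=(yt')^2+\phi_{t^2}$. Hence, when $\phi_t$ is bounded,

$$\mathbb E\phi_t(Y_1)=\langle t,f\rangle,\qquad\mathbb E\phi_t^2(Y_1)=\mathbb E[(Y_1t'(Y_1))^2]+\mathbb Et^2(X_1).\tag{4}$$

The estimator of CGC is $\hat f_m=\sum_{j<m}\hat a_j\psi_j$, with $\hat a_j=n^{-1}\sum_{i=1}^n\phi_{\psi_j}(Y_i)$. By (4),

$$\mathbb E\|\hat f_m-f\|^2=\|f-f_m\|^2+\frac{V_m-\|f_m\|^2}{n},\qquad V_m=\sum_{j<m}\mathbb E\phi_{\psi_j}^2(Y_1).\tag{5}$$

The size of $V_m$ is governed by the truncated moment

$$T_m=\mathbb E\big[|Y_1|^\alpha\mathbf 1_{|Y_1|\le m^\beta}\big]=\frac1{\alpha+1}\,\mathbb E\Big[\frac{\min(|X_1|,m^\beta)^{\alpha+1}}{|X_1|}\Big].\tag{6}$$

**Proposition 3.1.** *There are numerical constants $c,C>0$ such that, for all $f$ and all $m\ge1$,*

$$c\,m^{3/2}T_m-Cm\le V_m\le C(m^{3/2}T_m+m).$$

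Since $T_m\ge T_1>0$, we always have $\liminf V_m/m^{3/2}>0$. Moreover, $V_m=O(m^{3/2})$ if and only if $\mathbb E|X_1|^\alpha<\infty$. In the Hermite case, sufficiency can also be read from the bound $\sum_{j<m}h_j^2\le C\sqrt m$ of Comte and Lacour (2023).

### 3.2. Projection of the Grenander estimator

For $y\ge0$, let $G_n(y)=n^{-1}\sum_i\mathbf 1_{0<Y_i\le y}$. Let $\check G$ be the least concave majorant of $G_n$, and $\check g$ its left derivative on $(0,\infty)$. In the Hermite case, define $\check g$ on $(-\infty,0)$ by applying the same construction to the $-Y_i$.

Almost surely, $\check g$ is a piecewise constant probability density, with jumps of absolute size $b_k$ at finitely many points $y_k\ne0$. It is the density of $\check XU$, where $\check X$ has law $\check F=\sum_k|y_k|b_k\delta_{y_k}$ and $U$ is an independent uniform variable. We set

$$\check f_m=\sum_{j<m}\check a_j\psi_j,\qquad\check a_j=\int\phi_{\psi_j}(y)\check g(y)\,dy=\int\psi_j\,d\check F.$$

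**Proposition 3.2.** *There is a numerical constant $C$ such that, for all $f$ and $1\le m\le2n$,*

$$\mathbb E\|\check f_m-f\|^2\le\|f-f_m\|^2+Cm\epsilon_n.$$

The last term does not depend on $f$, and it is linear in $m$.

### 3.3. Model selection

Fix $\delta\in(0,1/2]$ and let $n\ge1/\delta$. Set $n_2=\lfloor\delta n\rfloor$, $n_1=n-n_2$ and $m_n=\lfloor n^{3/4}\rfloor$. The *candidates* are the $2m_n$ estimators $\hat f_m$ and $\check f_m$, $1\le m\le m_n$, computed from $Y_1,\dots,Y_{n_1}$ only. We write $m(v)$ for the index of a candidate $v$.

In the Laguerre case, let $J_m=\hat J_m=0$. In the Hermite case, let

$$J_m=\mathbb E\big[|Y_1|\mathbf 1_{|Y_1|\le\sqrt m}\big],\qquad\hat J_m=\frac1{n_1}\sum_{i\le n_1}|Y_i|\mathbf 1_{|Y_i|\le\sqrt m}.$$

Define

$$\mathrm{pen}(m)=\frac{m^{4/3}(1+J_m)}n,\qquad\widehat{\mathrm{pen}}(m)=\frac{m^{4/3}(1+\hat J_m)}n.$$

Our estimator $\tilde f$ is a candidate $v$ minimizing

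$$\|v\|^2-\frac2{n_2}\sum_{i>n_1}\phi_v(Y_i)+\widehat{\mathrm{pen}}(m(v)).\tag{7}$$

The penalty has no constant to calibrate.

**Theorem 3.1.** *There is a numerical constant $C_0$ such that the following holds. Let $\delta\in(0,1/2]$, $n\ge1/\delta$, and let $f$ be any density in $\mathbb L^2(I)$. Put*

$$\mathcal R_n(m)=\|f-f_m\|^2+\min\{V_m/n,\ C_0m\epsilon_n\}.$$

*Then*

$$\mathbb E\|\tilde f-f\|^2\le(1+3\delta)\min_{m\le m_n}\{\mathcal R_n(m)+2\,\mathrm{pen}(m)\}+\frac{C(\delta)}n,\tag{8}$$

*where $C(\delta)$ depends on $\delta$ only. Moreover,*

$$\mathbb E\|\tilde f-f\|^2\le(1+4\delta)\inf_{m\ge1}\mathcal R_n(m)+\frac{C(f,\delta)}n.\tag{9}$$

**Remark 3.1.** By (5) and (9), the risk of $\tilde f$ is at most $(1+4\delta)\inf_{m\ge1}\mathbb E\|\hat f_m-f\|^2+O(1/n)$, where $\hat f_m$ uses the whole sample. Inequality (8) is uniform in $f$, and it is the one we use for minimax bounds.

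## 4. Minimax rates on Sobolev-Laguerre and Sobolev-Hermite balls

### 4.1. Rates on the whole ball

Define $r_n(s)$ by the following table.

| Laguerre case | $r_n(s)$ | Hermite case | $r_n(s)$ |
|---|---|---|---|
| $0<s<1$ | $n^{-2s/(3s+3)}$ | $0<s<1/2$ | $n^{-s/(2s+2)}$ |
| $1\le s<2$ | $n^{-2s/(s+5)}$ | $1/2\le s<5/2$ | $n^{-4s/(2s+11)}$ |
| $s=2$ | $(\sqrt{\log n}/n)^{4/7}$ | $s=5/2$ | $(\sqrt{\log n}/n)^{5/8}$ |
| $s>2$ | $n^{-2s/(2s+3)}$ | $s>5/2$ | $n^{-2s/(2s+3)}$ |

**Theorem 4.1.** *Let $s,D>0$ and $\delta\in(0,1/2]$. There are constants $c=c(s,D)>0$ and $C=C(s,D,\delta)$ such that, for $n$ large enough,*

$$c\,r_n(s)\le\inf_{\bar f}\sup_{f\in\mathcal F(s,D)}\mathbb E\|\bar f-f\|^2\le\sup_{f\in\mathcal F(s,D)}\mathbb E\|\tilde f-f\|^2\le C\,r_n(s).$$

*The infimum is over all estimators based on $Y_1,\dots,Y_n$.*

The estimator $\tilde f$ uses neither $s$ nor $D$, so adaptation costs only a constant factor.

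### 4.2. Rates under a moment condition

A bounded moment of order $\alpha$ restores the usual rate for all $s$.

**Proposition 4.1.** *Let $s,D>0$ and $A>\int|x|^\alpha f_\circ(x)dx$. On the class $\{f\in\mathcal F(s,D):\mathbb E|X_1|^\alpha\le A\}$, the minimax risk has order $n^{-2s/(2s+3)}$. For fixed $\delta$, the estimator $\tilde f$ attains this order.*

### 4.3. The loss of the empirical projection estimator

**Proposition 4.2.** *Let $0<s<\beta$ and $D>0$. As $n\to\infty$,*

$$\sup_{f\in\mathcal F(s,D)}\ \inf_{m\ge1}\mathbb E\|\hat f_m-f\|^2\asymp n^{-s/(s+3-\beta)}.$$

This rate is $n^{-s/(s+2)}$ in the Laguerre case and $n^{-2s/(2s+5)}$ in the Hermite case. Both exceed $r_n(s)$ by a power of $n$. For these $s$, an inequality of the form (2) therefore cannot give the minimax rate, whatever its constants and its range of $m$.

## 5. Concluding remarks

The four regimes come from the tails of $f$. The noise in (1) grows with $|x|$, and a ball of low regularity contains densities with much mass far from the origin.

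- For $s>3-\beta$, the hardest perturbations lie on a fixed interval.
- For $s=3-\beta$, they are spread over about $\log n$ scales.
- For $\beta\le s<3-\beta$, they lie at the edge $x\asymp m^\beta$ of the region resolved by $S_m$.
- For $s<\beta$, the constraint $\int f=1$ becomes active. The Grenander step exploits this constraint together with $f\ge0$.

We have not determined the exact asymptotic constants in Theorem 4.1.

## 6. Proofs

The letters $c,C$ denote positive constants that may change from line to line. They are numerical in Lemma 6.1 and in Sections 6.2 and 6.3. Elsewhere they may depend on the fixed parameters, but not on $n$, $m$ or $f$ unless indicated.

### 6.1. Formulae and inequalities for Laguerre and Hermite functions

We use the following classical relations (see Section 7 of CGC):

$$y\varphi_j=-\tfrac{j+1}2\varphi_{j+1}+(j+\tfrac12)\varphi_j-\tfrac j2\varphi_{j-1},\qquad(y\varphi_j)'=\tfrac{j+1}2\varphi_{j+1}+\tfrac12\varphi_j-\tfrac j2\varphi_{j-1},\tag{10}$$

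$$\varphi_j'=-\varphi_j-2\sum_{k<j}\varphi_k,\tag{11}$$

$$\sqrt2\,yh_j=\sqrt j\,h_{j-1}+\sqrt{j+1}\,h_{j+1},\qquad\sqrt2\,h_j'=\sqrt j\,h_{j-1}-\sqrt{j+1}\,h_{j+1}.\tag{12}$$

Let $\mathcal Lu=-(yu')'+yu$ in the Laguerre case and $\mathcal Lu=-u''+y^2u$ in the Hermite case. The Laguerre and Hermite differential equations read $\mathcal L\psi_j=(2j+1)\psi_j$. Put

$$\|u\|_{(s)}^2=\sum_j(2j+1)^sa_j^2(u).$$

Then $|u|_s\le\|u\|_{(s)}$. For $u\in C_c^\infty(0,\infty)$ and an integer $q\ge1$, integration by parts gives $\|u\|_{(2q)}=\|\mathcal L^qu\|$.

**Lemma 6.1.** *Let $t\in B_m$.*

*(a) We have $\|t\|_\infty^2\le2m$, $\int|y|^{1/\beta}t^2\le2m$, $\|yt'\|\le Cm$, and*

$$(yt'(y))^2\le Cm^{3/2}\min(|y|,m^\beta)^\alpha\quad\text{for all }y\in I.$$

*(b) In the Laguerre case, $\int yt'^2\le2m$ and $\|t'\|\le2m$. In the Hermite case, $\|t'\|^2\le2m$.*

*(c) We have $\|\phi_t\|_\infty^2\le Cm^{5/2}$ and $\mathbb E\phi_t^2(Y_1)\le Cm(1+J_m)$.*

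**Proof.** The bound on $\|t\|_\infty$ follows from $|\psi_j|\le\sqrt2$. The quantity $\langle\mathcal Lt,t\rangle$ is at most $2m$. It equals $\int(yt'^2+yt^2)$ in the Laguerre case and $\int(t'^2+y^2t^2)$ in the Hermite case.

*Laguerre case.* By (11), $\|t'\|^2\le\sum_{j<m}(1+4j)\le2m^2$. Put $v=yt'$, so that $v'=yt-\mathcal Lt$. By (10), $\|v\|+\|v'\|\le Cm$. Also $\int_0^yv^2\le2my$. Therefore

$$v^2(y)=2\int_0^yvv'\le Cm\min(m,\sqrt{my}).$$

*Hermite case.* By (12), differentiation and multiplication by $y$ map $S_m$ into $S_{m+1}$ with norm at most $\sqrt{2m}$. Hence $\|t''\|+\|yt'\|\le Cm$ and $\|(yt')'\|\le Cm^{3/2}$. Applying $\|u\|_\infty^2\le2\|u\|\|u'\|$ to $t'$ and to $yt'$ gives $t'^2\le Cm^{3/2}$ and $(yt')^2\le Cm^{5/2}$.

This proves (a), (b) and the first bound in (c). By (4), it remains to bound $\int y^2t'^2g$. In the Laguerre case this integral is at most $\int yt'^2\le2m$. In the Hermite case, monotonicity gives $y^2g(y)\le2J_m$ for $|y|\le\sqrt m$, and $g(y)\le2J_m/m$ for $|y|\ge\sqrt m$. The integral is thus at most $2J_m(\|t'\|^2+\|yt'\|^2/m)\le CmJ_m$. □

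**Lemma 6.2.** *For $f\in\mathcal F(s,D)$, we have $\int|x|^{s/\beta}f^2(x)dx\le C(s,D)$.*

**Proof.** By (10) and (12), multiplication by $x$ is tridiagonal with entries $O((j+1)^\beta)$. Hence $\|x^ku\|\le C_k\|u\|_{(2\beta k)}$ for every integer $k\ge0$. Interpolation (A.1) gives $\int|x|^{s/\beta}u^2\le C_s\|u\|_{(s)}^2$ for all $s>0$. Finally, $\|f\|_{(s)}^2\le2+3^sD$. □

For real $\mu\ge1$ and $R\in[\mu^{-\beta},\mu^\beta]$, let $\xi(R,\mu)=\sqrt{\mu/R}$ in the Laguerre case and $\xi(R,\mu)=\sqrt\mu$ in the Hermite case. In both cases,

$$\xi\ge1,\qquad R\xi\ge1,\qquad R^2\xi^3=\mu^{3/2}R^\alpha.\tag{13}$$

**Lemma 6.3.** *Let $\xi=\xi(R,\mu)$. Let $u\in C^\infty$ be supported in $[R,5R]$, with $\|u^{(k)}\|\le A\xi^k$ for $0\le k\le2q$. Then $\|\mathcal L^qu\|\le C_qA\mu^q$.*

**Proof.** In the Laguerre and Hermite cases respectively, $(\mathcal Lu)^{(k)}$ equals

$$-yu^{(k+2)}-(k+1)u^{(k+1)}+yu^{(k)}+ku^{(k-1)},\qquad-u^{(k+2)}+y^2u^{(k)}+2kyu^{(k-1)}+k(k-1)u^{(k-2)}.$$

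By (13) and $R\le\mu^\beta$, each term has norm at most $C_qA\mu\xi^k$ for $k\le2q-2$. Iterate $q$ times. □

**Lemma 6.4.** *Let $0<s<2q$. Let $(u_i)$ be a finite family with $\|u_i\|\le A_i$ and $\|u_i\|_{(2q)}\le A_i\mu_i^q$, where $\mu_{i+1}\ge2\mu_i>0$. Then $\|\sum_iu_i\|_{(s)}^2\le C\sum_iA_i^2\mu_i^s$.*

**Proof.** Put $z_{ij}=(2j+1)/\mu_i$ and $\omega_{ij}=\min(z_{ij},1/z_{ij})^{\min(s,2q-s)}$. Then $\sum_i\omega_{ij}\le C$ and $z_{ij}^s/\omega_{ij}\le1+z_{ij}^{2q}$. By the Cauchy-Schwarz inequality,

$$(2j+1)^s\Big(\sum_ia_j(u_i)\Big)^2\le C\sum_i\mu_i^s(1+z_{ij}^{2q})\,a_j^2(u_i).$$

Sum over $j$. □

We fix once and for all $\omega\in C_c^\infty(0,1)$ with $\|\omega\|=1$ and $\int\omega=0$.

### 6.2. Proof of Proposition 3.1

Let $\Lambda_m(y)=\sum_{j<m}(y\psi_j'(y))^2=\sup_{t\in B_m}(yt'(y))^2$. By (4), $0\le V_m-\mathbb E\Lambda_m(Y_1)\le2m$.

• **Upper bound.** By Lemma 6.1(a), the region $|y|\le m^\beta$ contributes at most $Cm^{3/2}T_m$ to $\int\Lambda_mg$, and $\int\Lambda_m\le Cm^3$. Monotonicity and $\beta(\alpha+1)=3/2$ give $g(y)\le(\alpha+1)T_mm^{-3/2}$ for $|y|\ge m^\beta$. So the region $|y|>m^\beta$ also contributes at most $Cm^{3/2}T_m$.

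• **Lower bound.** Let $K\ge1$ be a numerical constant, chosen below. For $m<K$ the bound holds with $C$ large, since $T_m\le m^{\alpha\beta}$. Otherwise put $\mu=m/K$ and take $R\in[\mu^{-\beta},\mu^\beta]$. Set $\xi=\xi(R,\mu)$, $N=\lceil R\xi\rceil$ and $b=R/N\in[1/(2\xi),1/\xi]$. The functions

$$u_k(y)=b^{-1/2}\omega\big((y-R)/b-k\big),\qquad0\le k<N,$$

are orthonormal and supported in $[R,2R]$, and $\|u_k'\|\ge c\xi$.

Lemma 6.3, applied to $u_k'$, gives $\|\mathcal Lu_k'\|\le C\mu\|u_k'\|$. Hence

$$\|u_k'-\Pi_mu_k'\|\le\frac{\|\mathcal Lu_k'\|}{2m+1}\le\frac12\|u_k'\|$$

once $K$ is large enough. Bessel's inequality and an integration by parts then give

$$\int_R^{2R}\Lambda_m\ge R^2\sum_{j<m}\sum_k\langle\psi_j',u_k\rangle^2=R^2\sum_k\|\Pi_mu_k'\|^2\ge cR^3\xi^3\ge c\,m^{3/2}R^{\alpha+1}.$$

For $x\ge2\mu^{-\beta}$, the choice $R=\min(x/2,\mu^\beta)$ yields $\int_0^x\Lambda_m\ge cm^{3/2}\min(x,m^\beta)^{\alpha+1}$. For $0<x<2\mu^{-\beta}$, we have $m^{3/2}x^\alpha\le Cm^\beta\le Cm$. Thus, for all $x>0$,

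$$\frac1x\int_0^x\Lambda_m\ge c\,m^{3/2}\,\frac{\min(x,m^\beta)^{\alpha+1}}x-Cm.$$

In the Hermite case $\Lambda_m$ is even. Take $x=|X_1|$, integrate, and use (6). □

### 6.3. Proof of Proposition 3.2

Put $\Delta=\check g-g$. By orthogonality, it suffices to bound the second moment of

$$\|\check f_m-f_m\|=\sup_{t\in B_m}\Big|\int\phi_t\Delta\Big|.$$

We work on $(0,\infty)$; the negative half-line is handled by reflection.

Let $G(y)=\int_0^yg$, which is concave, and let $Z_n=\sup|G_n-G|$. Let $t$ be Lipschitz, tending to $0$ at infinity, with $t'$ integrable. An integration by parts and (A.2) give

$$\Big|\int_0^\infty t\Delta\Big|\le Z_n\int_0^\infty|t'|,\qquad\mathbb EZ_n^2\le C/n.\tag{14}$$

For $y>0$, define

$$\rho(y)=\big(\mathbb E|y\Delta(y)|^4\big)^{1/4},\qquad\zeta(y)=yg(y/2),\qquad M(y)=\sup_{0<b\le1/2}\frac1b\int_{y(1-b)}^{y(1+b)}f.$$

Then $\rho\le1$, $\zeta\le2$ and $\int_0^\infty\zeta(y)\,dy/y\le2$.

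In the variable $\log y$, the function $M$ is at most four times the Hardy-Littlewood maximal function of $x\mapsto e^xf(e^x)$. By (A.3), $\int\mathbf 1_{M(y)>z}\,dy/y\le C/z$ for all $z>0$. Let $\Phi(x)=\min(x^{2/3},x^{4/3})$. Since $\int_0^\infty\Phi'(x)x^{-1}dx<\infty$, we obtain

$$\int_0^\infty\Phi\big(M(y)/z\big)\frac{dy}y\le\frac Cz,\qquad z>0.\tag{15}$$

**Lemma 6.5.** *At every $y>0$ with $M(y)<\infty$,*

$$\rho\le C\Big\{\Big(\frac{M\zeta}n\Big)^{1/3}+\Big(\frac{M+1}n\Big)^{1/2}\Big\}\qquad\text{and}\qquad\rho\le C\Big(\frac{M+1}n\Big)^{1/3}.$$

**Proof.** Fix $b\in(0,1/2]$ and put $u=y(1-b)$, $v=y(1+b)$. The majorant $\check G$ touches $G_n$ at the endpoints of its linear pieces. Hence, by concavity,

$$\inf_{0\le z<y}\frac{G_n(v)-G_n(z)}{v-z}\le\check g(y)\le\sup_{z\ge y}\frac{G_n(z)-G_n(u)}{z-u}.\tag{16}$$

Let $\mathbb U_n$ be the empirical distribution function of $n$ uniform variables, and let $W(p)=\sup_{p\le x\le1}|\mathbb U_n(x)/x-1|$.

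The process $z\mapsto G_n(z)-G_n(u)$ has the law of $z\mapsto\mathbb U_n(G(z)-G(u))$, and $G(z)-G(u)\le(z-u)g(u)$. When $(z-u)g(u)>1$, the ratio on the right of (16) is at most $g(u)$. Therefore $(\check g(y)-g(u))_+$ is stochastically dominated by $g(u)W(byg(u))$.

In the same way, $G(v)-G(z)\ge(v-z)g(v)$ shows that $(g(v)-\check g(y))_+$ is stochastically dominated by $g(v)W(byg(v))$. Each of these two positive parts vanishes almost surely when the corresponding value of $g$ is zero.

Next, $y(g(u)-g(v))\le2\int_u^vf\le2bM(y)$, and both $yg(u)$ and $yg(v)$ are at most $\zeta(y)$. By (A.4),

$$\rho\le2bM+C\sqrt{\frac\zeta{nb}}+\frac C{nb}.$$

Choose

$$b=\min\Big\{\frac12,\ \max\Big(\Big(\frac\zeta{nM^2}\Big)^{1/3},\ (nM)^{-1/2}\Big)\Big\},$$

or $b=1/2$ if $M=0$. This gives the first bound. The second follows from the first, because $\zeta\le2$ and $\rho\le1$. □

• **Laguerre case.** Let $w(y)=[(y+1/m)(1+y/m)]^{-1}$. Then $w(y)\le1/y$ and $\int_0^\infty w\le2\log(em)$. Since $1/w\le2y+1/m+y^2/m$, Lemma 6.1 gives $\int t'^2/w\le Cm$ for $t\in B_m$. By (14) and the Cauchy-Schwarz inequality,

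$$\mathbb E\|\check f_m-f_m\|^2\le Cm\Big(\frac1n\int w+\int w\rho^2\Big).$$

On $\{M>1\}$, Lemma 6.5 gives $\rho^2\le Cn^{-2/3}\Phi(M)$. On $\{M\le1\}$, Young's inequality gives $(M\zeta)^{2/3}\le M^2+\zeta\le\Phi(M)+\zeta$. So, almost everywhere,

$$\rho^2\le Cn^{-2/3}(\Phi(M)+\zeta)+C/n.$$

By (15) with $z=1$, we get $\int w\rho^2\le Cn^{-2/3}+C\log(em)/n$. For $m\le2n$ this is at most $Cn^{-2/3}$, which proves the claim.

• **Hermite case.** Put $r^2=m/\sqrt n$, $\tau=\sqrt{m/n}$ and $w(y)=(1+y^2/m)^{-1}$. Then $w(y)\le\sqrt m/|y|$ and $\int_{\mathbb R}w=\pi\sqrt m$. By Lemma 6.1, $\int t'^2/w\le Cm$ for $t\in B_m$.

For $t\in B_m$, let $\bar t=\mathrm{sign}(t)(|t|-r)_+$. This function is Lipschitz with compact support. Almost everywhere $\bar t'=t'\mathbf 1_H$, where $H=\{|t|>r\}$ has Lebesgue measure at most $r^{-2}$. Hence $\int|\bar t'|\le\sqrt{2m}/r$.

Both $\check F$ and $f(x)dx$ are probability measures, and $|t-\bar t|\le r$. Therefore

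$$\Big|\int\phi_t\Delta\Big|=\Big|\int t\,d\check F-\int tf\Big|\le2r+\Big|\int\phi_{\bar t}\Delta\Big|.$$

Using (14) and $|y\Delta|\le\tau+(|y\Delta|-\tau)_+$, we find

$$\Big|\int_0^\infty\phi_{\bar t}\Delta\Big|\le(Z_n+\tau)\frac{\sqrt{2m}}r+C\sqrt{mQ},\qquad Q=\int_0^\infty w\,(|y\Delta|-\tau)_+^2\,dy.$$

The right-hand side does not depend on $t$.

Now $\mathbb E(|y\Delta|-\tau)_+^2\le\min(\rho^2,\rho^4/\tau^2)$. By Lemma 6.5, this is at most $\rho^3/\tau\le C/(n\tau)$ on $\{M\le1\}$, and at most $C\tau^2\Phi(M/(n\tau^3))$ on $\{M>1\}$. On the first set we use $\int w\le\pi\sqrt m$. On the second we use $w\le\sqrt m/y$ and (15). This gives $\mathbb EQ\le C\sqrt m/(n\tau)$.

Adding the two half-lines,

$$\mathbb E\|\check f_m-f_m\|^2\le C\Big(r^2+\frac m{nr^2}+\frac{m\tau^2}{r^2}+\frac{m^{3/2}}{n\tau}\Big)\le\frac{Cm}{\sqrt n}.\qquad\square$$

### 6.4. Proof of Theorem 3.1

Note that $n_1\ge(1-\delta)n\ge n/2$ and $n_2\ge\delta n/2$. Also, $J_m\le\min(\sqrt m,\sqrt{T_m})$.

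• **Proof of (8).** Let

$$\Omega=\{\widehat{\mathrm{pen}}(k)\ge\mathrm{pen}(k)/2\text{ for all }k\le m_n\}.$$

This event depends only on the first subsample. The inequality at index $k$ can fail only if $J_k>1$ and $\hat J_k<J_k/2$. By (A.5), this has probability at most $\exp(-n_1/(8\sqrt k))$. Hence $\mathbb P(\Omega^c)\le n\exp(-n^{5/8}/16)$.

Fix $m\le m_n$ and let $u$ be one of the two candidates of index $m$. By Lemma 6.1(c), every candidate has squared norm at most $Cm_n^{5/2}\le Cn^2$. Moreover $\|f_{m_n}\|^2\le2m_n$. Consequently,

$$\|\tilde f-f\|^2=\|f-f_{m_n}\|^2+\|\tilde f-f_{m_n}\|^2\le\|u-f\|^2+Cn^2.\tag{17}$$

We use (17) on $\Omega^c$.

Let $\nu(t)=n_2^{-1}\sum_{i>n_1}\phi_t(Y_i)-\langle t,f\rangle$. By (7),

$$\|\tilde f-f\|^2\le\|u-f\|^2+2\nu(\tilde f-u)+\widehat{\mathrm{pen}}(m)-\widehat{\mathrm{pen}}(m(\tilde f)).$$

For each candidate $v$, put $k_v=\max(m,m(v))$ and $t_v=(v-u)/\|v-u\|\in B_{k_v}$, with $t_v=0$ if $v=u$. Let $\eta=\delta/16$. We have

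$$2\nu(v-u)\le2\eta\|v-f\|^2+2\eta\|u-f\|^2+\eta^{-1}\nu^2(t_v)$$

and $\widehat{\mathrm{pen}}(k_v)\le\widehat{\mathrm{pen}}(m)+\widehat{\mathrm{pen}}(m(v))$. So, on $\Omega$,

$$(1-2\eta)\|\tilde f-f\|^2\le(1+2\eta)\|u-f\|^2+2\,\widehat{\mathrm{pen}}(m)+\sum_v\Big(\frac{\nu^2(t_v)}\eta-\frac{\mathrm{pen}(k_v)}2\Big)_+.\tag{18}$$

Conditionally on the first subsample, each $t_v$ is fixed. For $t\in B_k$ with $k\le m_n$, Lemma 6.1(c), (A.6) and $k^{4/3}\le n$ give

$$\big(\mathbb E\nu^{48}(t)\big)^{1/24}\le C(\delta)\Big(\frac{k(1+J_k)}n+\frac{k^{5/2}}{n^2}\Big)\le C(\delta)\,k^{-1/6}\,\mathrm{pen}(k).$$

We have $(x-p)_+\le x^{24}/p^{23}$ for $x\ge0$ and $p>0$. So a term of the sum in (18) with $k_v=k$ has expectation at most

$$C(\delta)k^{-4}\mathrm{pen}(k)\le C(\delta)k^{-13/6}/n.$$

There are at most $2k$ such terms. The whole sum therefore has expectation at most $C(\delta)/n$.

Combining this with (17), (18) and $\mathbb E\,\widehat{\mathrm{pen}}(m)=\mathrm{pen}(m)$, we get

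$$\mathbb E\|\tilde f-f\|^2\le\frac{1+2\eta}{1-2\eta}\Big(\mathbb E\|u-f\|^2+2\,\mathrm{pen}(m)\Big)+\frac{C(\delta)}n.$$

Apply (5) and Proposition 3.2 with sample size $n_1$. They show that the better of the two choices of $u$ satisfies $\mathbb E\|u-f\|^2\le\mathcal R_n(m)/(1-\delta)$, for a numerical $C_0$. Finally,

$$\frac{1+2\eta}{(1-2\eta)(1-\delta)}\le(1+\delta/3)(1+2\delta)\le1+3\delta.$$

This proves (8).

• **Proof of (9).** Here $C_f$ denotes constants depending on $f$. By (8) with $m=1$, the risk is bounded in $n$. It therefore suffices to consider $n\ge n_0(f,\delta)$.

We record two facts. First, $T_m\ge T_1>0$, so $1+J_m\le C_fT_m$. Proposition 3.1 then gives

$$m^{3/2}\le C_f(V_m+1),\qquad n\,\mathrm{pen}(m)=o(V_m)\quad(m\to\infty).\tag{19}$$

Second, for $A\ge1$ and $m\le A/\epsilon_n$, a direct computation in each case gives

$$\mathrm{pen}(m)\le2An^{-1/12}\,m\epsilon_n.\tag{20}$$

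Let $m$ minimize $\mathcal R_n$; a minimizer exists by (19). Then $\mathcal R_n(m)\le\mathcal R_n(1)\le\|f\|^2+C_0$. We distinguish two cases.

- If $V_m/n\le C_0m\epsilon_n$, then (19) gives $m\le C_fn^{2/3}$ and $2\,\mathrm{pen}(m)\le\delta V_m/(3n)+C(f,\delta)/n$.
- Otherwise $m\le C_f/\epsilon_n$, and (20) gives $2\,\mathrm{pen}(m)\le\delta C_0m\epsilon_n/3$ for large $n$.

In both cases, for large $n$, we have $m\le m_n$ and $2\,\mathrm{pen}(m)\le\delta\mathcal R_n(m)/3+C(f,\delta)/n$. Since $(1+3\delta)(1+\delta/3)\le1+4\delta$, (9) follows from (8). □

### 6.5. Proof of Theorem 4.1: upper bound

Let $s^*=3-\beta=\beta(2\alpha+1)$. Then $r_n(s)=\mu_n^{-s}$, where

$$\mu_n=\begin{cases}\epsilon_n^{-1/(s+1)},&s<\beta,\\ n^{2/(s+6-\beta)},&\beta\le s<s^*,\\ (n/\sqrt{\log n})^{2/(2s+3)},&s=s^*,\\ n^{2/(2s+3)},&s>s^*.\end{cases}$$

We apply (8) with $m=\lfloor\mu_n\rfloor$, which is at most $m_n$.

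If $s<\beta$, then $m\le1/\epsilon_n$. By (20), the risk is at most $C(m^{-s}+m\epsilon_n)\le Cr_n(s)$.

For the other values of $s$, Proposition 3.1 and $J_m\le\sqrt{T_m}$ give

$$\mathbb E\|\tilde f-f\|^2\le C\big(m^{-s}+m^{3/2}(1+T_m)/n\big).\tag{21}$$

By (6), the Cauchy-Schwarz inequality and Lemma 6.2,

$$T_m\le1+C\Big(\int_1^\infty\frac{\min(x,m^\beta)^{2\alpha+2}}{x^{2+s/\beta}}\,dx\Big)^{1/2}\le C\begin{cases}m^{(s^*-s)/2},&s<s^*,\\ \sqrt{\log(em)},&s=s^*,\\ 1,&s>s^*.\end{cases}$$

In each case the right-hand side of (21) is at most $C\mu_n^{-s}$. □

### 6.6. Proof of Theorem 4.1: lower bound

Fix an integer $q>s/2$. Fix a $C^\infty$ density $\chi$ supported in $[0,4]$ with $\chi\ge1/4$ on $[1,3]$. For $1\le\ell\le R$, let $\chi_{R,\ell}(x)=\ell^{-1}\chi((x-R)/\ell)$. Lemma 6.3 with $\mu=R^{1/\beta}$ gives

$$\|\chi_{R,\ell}\|=\|\chi\|\,\ell^{-1/2},\qquad\|\chi_{R,\ell}\|_{(2q)}\le C\ell^{-1/2}(R^{1/\beta})^q.\tag{22}$$

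In the next lemma, $R_i$ is the location of a bump, $\ell_i$ its width and $p_i$ its mass. The number $d_i$ is the squared size of the perturbation that it carries.

**Lemma 6.6.** *Let $A,\mu\ge1$. Let $(R_i,\ell_i,p_i,d_i)$ be a finite family of positive numbers with $1\le\ell_i\le R_i\le\mu^\beta$ and $R_{i+1}\ge4R_i$. Assume that*

$$\sum_ip_i\le A,\qquad\sum_i\frac{p_i^2R_i^{s/\beta}}{\ell_i}\le A,\qquad\mu^s\sum_id_i\le A,\tag{23}$$

*and that, for all $i$,*

$$d_i\le A\frac{p_i^2}{\ell_i},\qquad d_i\le A\,\frac{p_i\ell_iR_i^{\alpha-1}\mu^{3/2}}n.\tag{24}$$

*Then the minimax risk on $\mathcal F(s,D)$ is at least $c(s,D,A)\sum_id_i$.*

**Proof.** *Construction.* Let $\eta\in(0,1/A)$ be small, depending only on $s,D,A$. Define the density

$$f_0=\Big(1-\eta\sum_ip_i\Big)f_\circ+\eta\sum_ip_i\chi_{R_i,\ell_i}.$$

Put $\xi_i=\xi(R_i,\mu)$, $N_i=\lceil\ell_i\xi_i\rceil$ and $b_i=\ell_i/N_i\in[1/(2\xi_i),1/\xi_i]$. For $0\le k<N_i$, set

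$$w_{ik}(y)=\eta^2\sqrt{\frac{d_i}{\ell_i}}\,\frac{b_i}{R_i}\,\omega\Big(\frac{y-R_i-\ell_i}{b_i}-k\Big),\qquad u_{ik}(y)=-yw_{ik}'(y).$$

The $u_{ik}$ have disjoint supports, contained in $I_i=[R_i+\ell_i,R_i+2\ell_i]$. We have $\int u_{ik}=\int w_{ik}=0$, and $\int_y^\infty u_{ik}(x)x^{-1}dx=w_{ik}(y)$ for $y>0$. For $0\le l\le2q$,

$$|u_{ik}^{(l)}|\le C\eta^2\sqrt{\frac{d_i}{\ell_i}}\,\xi_i^l,\qquad\|u_{ik}\|^2\ge\frac{c\,\eta^4d_i}{N_i},\qquad\|w_{ik}\|^2=\frac{\eta^4d_ib_i^3}{\ell_iR_i^2}.\tag{25}$$

For $\theta_{ik}\in\{0,1\}$, let $f_\theta=f_0+\sum_{i,k}\theta_{ik}u_{ik}$.

*The $f_\theta$ are densities.* On $I_i$ we have $f_0\ge\eta p_i/(4\ell_i)$. By (24) and (25), $|u_{ik}|\le C\eta^2p_i/\ell_i$. Hence $f_\theta\ge f_0/2$ for small $\eta$, and $\int f_\theta=1$.

*They belong to the ball.* By (22), Lemma 6.4 and (23), $|f_0|_s\le C\eta$. Let $u=f_\theta-f_0$. By (25), Lemma 6.3 and the disjointness of the supports,

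$$\|u\|^2+\mu^{-2q}\|\mathcal L^qu\|^2\le C\eta^4\sum_id_i.$$

Lemma 6.4, applied to the single function $u$, gives $|u|_s^2\le C\eta^4\mu^s\sum_id_i\le C\eta^4$. So $f_\theta\in\mathcal F(s,D)$ for small $\eta$.

*Neighbours are close.* Let $g_\theta$ be the density of $Y_1$ under $f_\theta$. For $y\in I_i$,

$$g_\theta(y)\ge\frac12\int_{R_i+2\ell_i}^{R_i+3\ell_i}\frac{f_0(x)}x\,dx\ge\frac{\eta p_i}{32R_i}.$$

Suppose that $\theta$ and $\theta'$ differ only at $(i,k)$. Then $g_\theta-g_{\theta'}=\pm w_{ik}$. By (13), (24) and (25),

$$\int\frac{(g_\theta-g_{\theta'})^2}{g_\theta}\le\frac{32\,\eta^3d_i}{p_i\ell_iR_i\xi_i^3}\le\frac{32A\eta^3}n.$$

For small $\eta$, the $\chi^2$-divergence between the laws of the two samples is thus at most $e^{32A\eta^3}-1\le1$. By Assouad's lemma (A.7), the minimax risk is at least $\frac1{16}\sum_{i,k}\|u_{ik}\|^2\ge c\eta^4\sum_id_i$. □

We apply Lemma 6.6 with $\mu=\mu_n$. When $s\ne s^*$, we use a single bump with $d=\mu^{-s}$ and the following parameters.

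| Case | $R$ | $\ell$ | $p$ |
|---|---|---|---|
| $s>s^*$ | $1$ | $1$ | $1$ |
| $\beta\le s<s^*$ | $\mu^\beta$ | $\mu^\beta$ | $\mu^{(\beta-s)/2}$ |
| Laguerre, $s<1$ | $\mu^s$ | $\mu^s$ | $1$ |
| Hermite, $s<1/2$ | $\mu^{1/2}$ | $\mu^s$ | $1$ |

In each row, $p\le1$, $p^2R^{s/\beta}/\ell\le1$ and $p^2/\ell\ge\mu^{-s}$. In the four rows respectively, $p\ell R^{\alpha-1}\mu^{3/2}$ equals

$$\mu^{3/2},\qquad\mu^{(6-\beta-s)/2},\qquad\mu^{(s+3)/2},\qquad\mu^{s+2}.$$

By the definition of $\mu_n$, each of these equals $n\mu^{-s}$. So (23) and (24) hold with $A=1$.

When $s=s^*$, let $K=1+\lfloor\log_4\mu^\beta\rfloor$, so that $K\ge c\log n$. For $0\le i<K$, take

$$R_i=\ell_i=4^i,\qquad p_i=K^{-1/2}R_i^{-\alpha},\qquad d_i=\mu^{-s}/K.$$

Then $\sum_ip_i\le2$. Since $s/\beta=2\alpha+1$, the second sum in (23) equals $1$, and $p_i^2/\ell_i=R_i^{-s/\beta}/K\ge d_i$. Finally,

$$\frac{p_i\ell_iR_i^{\alpha-1}\mu^{3/2}}n=\frac{\mu^{-s}}{\sqrt{K\log n}}\ge c\,d_i.$$

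So (23) and (24) hold with a constant $A$.

In all cases $\sum_id_i=\mu_n^{-s}=r_n(s)$, and the lower bound follows. □

### 6.7. Proof of Proposition 4.1

On this class $T_m\le A$. Inequality (21) is valid for every $s>0$ and $m\le m_n$. With $m=\lfloor n^{2/(2s+3)}\rfloor$, it gives the upper bound.

For the lower bound, use the construction of Lemma 6.6 with $R=\ell=p=1$, $\mu=n^{2/(2s+3)}$ and $d=\mu^{-s}$. Conditions (23) and (24) hold for every $s>0$. Each $f_\theta$ is a mixture of $f_\circ$, with weight $1-\eta$, and of a density supported in $[1,5]$. Its moment of order $\alpha$ is therefore at most $A$ when $\eta$ is small enough. □

### 6.8. Proof of Proposition 4.2

Let $m_0=\lceil n^{1/(s+3-\beta)}\rceil$. Since $T_m\le m^{3/2-\beta}$, Proposition 3.1 gives $V_m\le Cm^{3-\beta}$. The upper bound follows from (5) with $m=m_0$.

For the lower bound, put $R=(4m_0)^\beta$, $\ell=(4m_0)^s\le R$ and $f=(1-\eta)f_\circ+\eta\chi_{R,\ell}$. By (22) and Lemma 6.4, $f\in\mathcal F(s,D)$ for a small $\eta$ that does not depend on $n$. Also $\|f\|\le C$.

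By Lemma 6.1(a), every $t\in B_{m_0}$ satisfies $\int_R^\infty t^2\le2m_0R^{-1/\beta}=1/2$. Hence $\|\Pi_{m_0}\chi_{R,\ell}\|^2\le\|\chi_{R,\ell}\|^2/2$. Since $f_\circ\in S_1$, for $m\le m_0$ we get

$$\|f-f_m\|^2\ge\frac{\eta^2}2\|\chi_{R,\ell}\|^2\ge c\,m_0^{-s}.$$

By (6), $T_{m_0}\ge cm_0^{3/2}/R\ge cm_0^{3/2-\beta}$. For $m\ge m_0$ and large $n$, (5) and Proposition 3.1 then give

$$\mathbb E\|\hat f_m-f\|^2\ge\frac{V_{m_0}-\|f\|^2}n\ge\frac{c\,m_0^{3-\beta}}n\ge c\,m_0^{-s}.\qquad\square$$

## Appendix A. Classical results used in the proofs

**(A.1) Stein-Weiss interpolation** (Bergh and Löfström (1976), Chapter 5). Suppose that a linear map is bounded from $\mathbb L^2(v_i)$ to $\mathbb L^2(w_i)$ for $i=0,1$, where $v_i,w_i$ are weights. Then it is bounded from $\mathbb L^2(v_0^{1-\theta}v_1^\theta)$ to $\mathbb L^2(w_0^{1-\theta}w_1^\theta)$ for $0<\theta<1$.

**(A.2) Marshall's lemma** (see Groeneboom and Jongbloed (2014)). If $G$ is concave and $\check G$ is the least concave majorant of $G_n$, then $\sup|\check G-G|\le\sup|G_n-G|$. Moreover, the Dvoretzky-Kiefer-Wolfowitz inequality gives $\mathbb E\sup|G_n-G|^2\le C/n$.

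**(A.3) Hardy-Littlewood inequality.** For $u\in\mathbb L^1(\mathbb R)$ and $z>0$, the set where $\sup_{b>0}(2b)^{-1}\int_{x-b}^{x+b}|u|$ exceeds $z$ has Lebesgue measure at most $C\|u\|_1/z$.

**(A.4) Uniform empirical process.** The process $\mathbb U_n(x)/x$, $0<x\le1$, is a reverse martingale (Shorack and Wellner (1986)). The fourth central moment of the binomial law with parameters $(n,p)$ is at most $3(np)^2+np$. Doob's inequality therefore gives

$$\Big(\mathbb E\sup_{p\le x\le1}\Big|\frac{\mathbb U_n(x)}x-1\Big|^4\Big)^{1/4}\le C\Big(\frac1{\sqrt{np}}+\frac1{np}\Big).$$

**(A.5) Chernoff's bound.** The mean of $n$ *i.i.d.* variables in $[0,1]$ with expectation $p$ is below $p/2$ with probability at most $e^{-np/8}$.

**(A.6) Rosenthal's inequality.** Let $Z_i$ be *i.i.d.* and centered, with $\mathbb EZ_1^2\le\sigma^2$ and $|Z_1|\le b$. For $p\ge2$,

$$\mathbb E\Big|\frac1n\sum_{i=1}^nZ_i\Big|^p\le C_p\Big(\frac{\sigma^2}n+\frac{b^2}{n^2}\Big)^{p/2}.$$

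**(A.7) Assouad's lemma** (see Tsybakov (2009), Section 2.7). Let $f_\theta=f_0+\sum_j\theta_ju_j$, with $\theta_j\in\{0,1\}$ and finitely many orthogonal $u_j$. Suppose that, whenever $\theta$ and $\theta'$ differ in one coordinate, the corresponding laws of the sample have $\chi^2$-divergence at most $1$, and hence total variation distance at most $1/2$. Then every estimator $\bar f$ satisfies

$$\max_\theta\mathbb E_\theta\|\bar f-f_\theta\|^2\ge\frac1{16}\sum_j\|u_j\|^2.$$
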